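# Sharp Limits on Pool Size for Permutation-Calibrated Model Provenance Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Model Provenance Set (MPS) compares a target model with $M$ candidates on $N$ prompts and calibrates its decisions by permuting scores within each prompt. Its guarantees are stated for fixed $M$. We determine how far the validity of its test extends to growing pools. We assume i.i.d. prompts, $N\gg\log^7M$, equal mean distances, and deviations from the pool average of at most $K$ standard deviations. If $M\log^3M/N\to\tau$, the worst-case probability of a false accusation at nominal level $\alpha$ converges to
$$1-(1-\alpha)^{\exp(c_K\sqrt\tau)},\qquad c_K=\tfrac{2\sqrt2}{3}(K-K^{-1}).$$
The test is therefore uniformly valid exactly when $N\gg M\log^3M$. When $N=O(M\log M)$, MPS can return polynomially many unrelated models. For binary token-match distances, the threshold moves to $\log(M/N)\sim\sqrt{2\log M/(1-K^{-2})}$. These limits come from the permutation calibration: a Gaussian cutoff stays valid throughout.

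## 1 Introduction

An auditor who suspects that a language model was derived from another must search a pool of possible sources. Qiu, Zeng, Hou and Wei (2026) proposed MPS for this task. It studentizes each candidate's distance to the target relative to the pool average, tests the most extreme value by permutation, and flags candidates until the test accepts. The authors state an asymptotic validity theorem under equal mean distances and suggest the method for large-scale audits.

Such audits need a guarantee that is uniform in the pool size, and existing theory suggests that one should be cheap. Normal calibration of $M$ simultaneous $t$-tests needs only $N\gg\log^3M$ observations, and bootstrap calibration needs fewer (Fan, Hall and Yao, 2007; Liu and Shao, 2014). Studentization is also the usual remedy for unequal variances in permutation tests (Chung and Romano, 2013).

We show that the permutation test of MPS needs exponentially more prompts. Suppose that one unrelated candidate has much more variable scores than the rest. Studentization removes its scale from the observed statistics. Permutation, however, hands about $N/M$ of its scores to every candidate, and these dominate each permuted statistic. The reference distribution then reflects a sample of size $N/M$. If the dominant scores are skewed, the critical value can be too small.

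Under the assumptions in the abstract, our contributions are as follows.

1. We find the exact limiting worst-case size of the test, under arbitrary dependence between candidates and at every degree of variance imbalance (Theorem 3.1).
2. We construct pools on which the sequential algorithm flags $M^{\Omega(1)}$ unrelated models when $N=O(M\log M)$, even if the true source is separated by a constant gap (Theorem 3.2).
3. We find the sharp threshold for binary distances (Theorem 3.3). We also show that finite-order moment corrections of the statistic cannot restore validity when $N\le M^{1-\varepsilon}$ (Theorem 3.4).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Problem Formulation

**Scores.** Let $L_{i,t}\in[0,1]$ be the distance between candidate $i$ and the target on prompt $t$. The rows $(L_{1,t},\dots,L_{M,t})$, $t\le N$, are i.i.d. Define
$$D_{i,t}=\frac1M\sum_jL_{j,t}-L_{i,t},\qquad S_i=\sum_tD_{i,t},\qquad V_i^2=\sum_tD_{i,t}^2,$$
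and put $W_i=S_i/V_i$ (with $0/0=0$) and $T=\max_iW_i$. The statistic $t_i$ of Qiu et al. is a strictly decreasing function of $W_i$, the same for all $i$. Hence $T$ gives the same test as their $T_{\min}$.

**The procedure.** Let $\Pr^\pi$ denote probability, given the data, over independent uniform permutations $\pi_t$ of the entries of each row. The $p$-value is
$$p=\Pr\nolimits^\pi(T^\pi\ge T).$$
While $p\le\alpha$ and at least two candidates remain, MPS moves a maximizer of $W_i$ to its output $\hat{\mathcal M}$ and recomputes everything on the remaining pool.

**Definition 2.1 (Null pools).** Fix $K>1$. For an integer $1\le r\le M$, let $\mathcal P(K,r)$ consist of the row laws with equal means such that $\sigma_i^2=\operatorname{Var}D_i>0$ and
$$|D_i|\le K\sigma_i\ \text{ a.s. for every }i,\qquad \sum_i\sigma_i^2\ge r\max_i\sigma_i^2 .$$
Let $\mathcal B(K)$ consist of the laws in $\mathcal P(K,1)$ supported on $\{0,1\}^M$.

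The first condition excludes heavy tails. The second is vacuous for $r=1$ and forces equal variances for $r=M$. Binary distances are those of the Token-MPS variant.

**Objective.** In a null pool no candidate is closer to the target than another, so a nonempty output is a false accusation. We study
$$\operatorname{size}(\mathcal P)=\sup_{P\in\mathcal P}P(p\le\alpha)=\sup_{P\in\mathcal P}P(\hat{\mathcal M}\ne\emptyset).$$
Write $\ell=\log M$. In all results, $\alpha\in(0,1)$ and $K$ are fixed, and
$$M\to\infty,\qquad N/\ell^7\to\infty. \tag{1}$$
Put $\gamma=K-K^{-1}$ and $c_K=2\sqrt2\gamma/3$. For fixed $\lambda>0$, define $x_\lambda\sim\sqrt{2\ell}$ by $M\bar\Phi(x_\lambda)=\lambda$, where $\bar\Phi=1-\Phi$ is the normal tail. We write "w.h.p." for "with probability tending to one".

## 3 Main Results

### 3.1 The worst-case size

**Theorem 3.1 (Exact limiting size).** *Assume (1), and let $r=r(M)$ satisfy $M\ell^3/(rN)\to\tau\in[0,\infty]$. Then*
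$$\operatorname{size}(\mathcal P(K,r))\longrightarrow1-(1-\alpha)^{\exp(c_K\sqrt\tau)},$$
*where the limit is $1$ if $\tau=\infty$.*

The effective number of prompts is $rN/M$. If the variances are comparable, (1) suffices for validity. If they are unrestricted, uniform validity holds exactly when $M=o(N/\log^3N)$. For $K=3$ and $\alpha=0.05$, the formula gives these values.

| $\tau$ | 0 | 0.01 | 0.1 | 1 | 2 |
|---|---|---|---|---|---|
| Limiting size | 0.050 | 0.064 | 0.107 | 0.469 | 0.834 |

They are worst-case limits and do not describe any particular benchmark.

### 3.2 The size of the returned set

**Theorem 3.2 (Many false inclusions).** *There is $c=c(K)>0$ with the following property. Assume (1) and $N=o(M\ell^3)$. Under some sequence of laws in $\mathcal P(K,1)$, MPS w.h.p. returns at least*
$$\exp\Big(c\min\big\{\ell,\sqrt{M\ell^3/N}\big\}\Big)$$
*unrelated candidates. The same holds after adding a suitable true source whose mean distance is $\delta=7/16$ below all the others.*

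For $N=O(M\log M)$ this is $M^{\Omega(1)}$ false inclusions, although $N\delta^2$ can exceed $M$.

### 3.3 Binary distances and other statistics

**Theorem 3.3 (Threshold for Token-MPS).** *Assume (1), fix $\varepsilon\in(0,1)$, and put $u_*=\sqrt{2\ell/(1-K^{-2})}$. Then*
$$\operatorname{size}(\mathcal B(K))\longrightarrow\begin{cases}1&\text{if }N\le Me^{-(1+\varepsilon)u_*},\\ \alpha&\text{if }N\ge Me^{-(1-\varepsilon)u_*}.\end{cases}$$

One might hope to remove the problem by correcting $W_i$ for skewness or higher moments. For $d\in\mathbb R^N$, write $W(d)=\sum_td_t/\|d\|_2$. Call measurable scores $\psi_N$ *$t$-like* if, along every sequence of vectors $d$ with $W(d)$ bounded:

- $\limsup\psi_N(d)<\infty$;
- $\psi_N(d)-W(d)\to0$ whenever also $\|d\|_\infty/\|d\|_2\to0$.

This covers every continuous function of $W$, $1/N$ and finitely many sums $\sum_td_t^k/\|d\|_2^k$, $k\ge3$, that equals $W$ when its other arguments vanish.

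**Theorem 3.4 (Moment corrections).** *Assume (1) and $N\le M^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For any $t$-like scores, the permutation test based on $\max_i\psi_N(D_{i,\cdot})$ has worst-case size over $\mathcal B(K)$ tending to $1$.*

**Remark 3.5 (A valid cutoff).** Let $\lambda=-\log(1-\alpha)$. By Lemma B.3, the test $T\ge x_\lambda$ has limiting size at most $\alpha$ over $\mathcal P(K,1)$ under (1) alone. So does the test that requires both $T\ge x_\lambda$ and $p\le\alpha$, which is also valid in finite samples for exchangeable rows. Our lower bounds thus concern permutation calibration and do not apply to every procedure.

## 4 Hard Candidate Pools

**The skewed pool.** Let $r=o(M)$. Choose an integer $h$ with $|h-\sqrt{rM}|\le1$ and $M-r-h$ even. Choose distinct weights $w_1,\dots,w_{r+h}$ with sum zero, the first $r$ within $M^{-3}$ of $1$ and the others within $M^{-3}$ of $-r/h$.

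Let $Z=K$ with probability $1/(1+K^2)$, and $Z=-1/K$ otherwise. Then $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^3=\gamma$. Set $D_i=w_iZ$ for $i\le r+h$. Split the remaining candidates into pairs, and give pair $j$ the deviations $(s\xi_j,-s\xi_j)$. Here $s=1/(MN)$, and the $\xi_j$ are fair signs, independent of each other and of $Z$.

The distances $L_i=\frac12-D_i/(8KM)$ produce these deviations up to a common factor, which the procedure ignores. For large $M$,
$$\sum_iw_i^2\ge r-4rM^{-3}+r^2/h\ge r\max_iw_i^2,$$
so the law is in $\mathcal P(K,r)$. Also $\sum w_i^2\sim\sum w_i^3\sim r$. Every $L_i-L_j$ with $i\neq j$ has positive variance, as Qiu et al. assume. The tiny $s$ is a convenience: for Theorem 3.1, any $s>0$ with $Ms^2=o(r)$ works.

**The consensus pool.** Fix a rational $\rho=k'/k\in(K^{-2},1)$, and choose $m=o(M)$ disjoint groups of $k$ candidates. On each prompt, draw a fair bit and, independently, a uniform $k'$-subset of each group. Candidates in these subsets receive the opposite bit as their distance. All others receive the bit itself.

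All means equal $1/2$, and
$$D_{i,t}=\eta_t(I_{i,t}-q),\qquad q=k'm/M,$$
where $\eta_t$ is a fair sign and $I_{i,t}$ indicates membership in the minority. Group members have $\sigma_i^2=\rho+o(1)$, and the others have $|D_i|=\sigma_i=q$. So the law is in $\mathcal B(K)$ for large $M$.

This pool contains identical columns. Replacing each row by independent fair bits with probability $N^{-2}$ makes all pairwise variances positive. The law then leaves $\mathcal B(K)$, but every rejection probability changes by at most $1/N$.

## 5 Conclusion

With unrestricted variances, the permutation test of MPS is uniformly valid exactly when $N\gg M\log^3M$, within the regime and class studied here. Binary distances lower the threshold, but only to $M^{1-o(1)}$. Adding a Gaussian cutoff restores the level of the test. Our results are asymptotic and concern false inclusions; they make no claim about coverage of true sources.

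## Impact Statement

Provenance $p$-values may be used as evidence in ownership disputes. These results identify conditions under which they overstate that evidence.

## A Related Work

**Provenance testing.** Nikolic et al. (2025) test provenance through next-token agreement. Qiu et al. (2026) build MPS on the model confidence set of Hansen et al. (2011). Their validity proof takes equal means to imply a permutation-invariant covariance, which does not follow. For fixed $M$, the missing comparison is that the regular simplex gives the stochastically largest Gaussian maximum, since proved by Mulgund (2026b). We use none of the theorems of Qiu et al.

**Permutation tests without exchangeability.** The principle that a permutation distribution reflects a mixture of the groups appears in Chung and Romano (2013). Ding and Dasgupta (2018) study heterogeneous treatments in randomized experiments. Both keep the number of groups fixed. With $M$ groups, the mixture's skewness can be about $\sqrt M$ times the largest individual skewness, and our skewed pool attains this.

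**Many simultaneous $t$-tests.** The closest results are those of Fan et al. (2007) and Liu and Shao (2014). They place the boundary of normal calibration at $N\asymp\log^3M$, where skewness distorts the observed statistics. Here the observed statistics stay in their normal range, and the reference distribution fails. To our knowledge, the thresholds in Theorems 3.1 and 3.3 are new.

The linearization in Lemma B.1 is standard for self-normalized sums (Jing et al., 2003), and its skewness factor is known (Wang, 2011). We derive the form that we need.

## B Proofs

### B.1 Cited results

Besides the Chebyshev, Hoeffding and Bernstein inequalities, we use four facts.

**(F1) Cramér's expansion.** Let $X_t$ be independent and centered, with $\sum\mathbb EX_t^2=1$, $|X_t|\le b$ and $\kappa=\sum\mathbb EX_t^3$. For $1\le y\le c_0/b$,
$$\Pr\Big(\sum X_t\ge y\Big)=\bar\Phi(y)\exp\{\kappa y^3/6+O(y^4b^2+yb)\},$$
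with absolute constants. This is Theorem 2.1 of Gao et al. (2022) with a deterministic denominator.

**(F2) Gaussian approximation.** Take $N$ i.i.d. centered vectors in $\mathbb R^M$ whose coordinates have variance one and are bounded by $K$. On every rectangle, the law of their sum divided by $\sqrt N$ differs from the Gaussian law with the same covariance by at most $C(K^2\log^7(MN)/N)^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).

**(F3) Gaussian comparison.** If $R$ is an $M\times M$ correlation matrix with $R\succeq\mathbf 1\mathbf 1^\top/M$, and $X\sim\mathcal N(0,R)$, then $\Pr(\max_iX_i\le x)\ge\Phi(x)^M$ for all $x$ (Mulgund, 2026a, Theorem 2.1).

**(F4) Negative association.** Permute the entries of each row of a fixed array, uniformly and independently. The column sums satisfy $\Pr(\max_iU_i<z)\le\prod_i\Pr(U_i<z)$ (Joag-Dev and Proschan, 1983).

Our lower bounds use only (F1).

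### B.2 Three lemmas

**Lemma B.1 (One column).** *Let $X_t,b,\kappa$ be as in (F1). Put $S=\sum X_t$, $V^2=\sum X_t^2$ and $W=S/V$. Let $2\le x\le c_1/b$ for a small absolute constant $c_1$, and set $U=S-x(V^2-1)/2$.*

*(a) $U\ge x$ implies $W\ge x$. The event $|V^2-1|\le3xb$ has probability at least $1-2e^{-3x^2}$, and on it $W\ge x$ implies $U\ge x-5x^3b^2$.*

*(b) For $x-5x^3b^2\le z\le x$,*
$$\Pr(U\ge z)=\bar\Phi(x)\exp\{-\kappa x^3/3+O(x^4b^2+xb)\}.$$

*Proof.* Both implications follow from
$$S-xV=U-x+x(V-1)^2/2$$
and $|V-1|\le|V^2-1|$. The case $V=0$ gives $U=x/2$ and causes no exception. The probability bound is Bernstein's inequality, since $X_t^2\le b^2$ and $\sum\mathbb EX_t^4\le b^2$.

For (b), write $U=\sum Y_t$ with $Y_t=X_t-\frac x2(X_t^2-\mathbb EX_t^2)$. Then $|Y_t|\le2b$, $|\kappa|\le b$, and
$$\sum\mathbb EY_t^2=1-\kappa x+O(x^2b^2),\qquad\sum\mathbb EY_t^3=\kappa+O(xb^2).$$
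The standardized threshold $y=z/(\sum\mathbb EY_t^2)^{1/2}$ satisfies $y=x(1+O(xb))$ and $y^2=x^2+\kappa x^3+O(x^4b^2)$. Thus
$$\bar\Phi(y)=\bar\Phi(x)\exp\{-\kappa x^3/2+O(x^4b^2+xb)\}.$$
Applying (F1) adds $\kappa x^3/6$ to the exponent, with an error of the same order. ∎

We call an array $(a_{i,t})$ *normalized* if its rows sum to zero and $M^{-1}\sum_{i,t}a_{i,t}^2=1$. For such an array, put $b=\max|a_{i,t}|$ and $\kappa=M^{-1}\sum_{i,t}a_{i,t}^3$. Each permuted column satisfies the hypotheses of (F1) with these values. Rescaling $D$ to be normalized does not change $W$.

**Lemma B.2 (The permuted maximum).** *Suppose that normalized arrays satisfy $b\ell\to0$ and $(2\ell)^{3/2}\kappa/3\to\log\theta$, where $0<\theta<\infty$. Then $\Pr^\pi(T^\pi\ge x_\lambda)\to1-e^{-\lambda/\theta}$.*

*Proof.* Put $x=x_\lambda$ and
$$y_{i,t}=a_{i,t}-\frac x2\Big(a_{i,t}^2-\frac1M\sum_ja_{j,t}^2\Big).$$
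The rows of $y$ sum to zero, and $U_i=\sum_ty_{\pi_t(i),t}$ is the variable $U$ of Lemma B.1 for column $i$. Let $z$ be either $x$ or $x-5x^3b^2$. By Lemma B.1(a) and $Me^{-3x^2}\to0$, it suffices to show that $\#\{i:U_i\ge z\}$ converges to Poisson$(\lambda/\theta)$. Lemma B.1(b) gives $\Pr^\pi(U_1\ge z)\sim\lambda/(\theta M)$.

Call column $i$ *regular* if $|U_i|\le3x$ and $\sum_ty_{\pi_t(i),t}^2\le2$. Fix $k\ge0$. Condition on all $\pi_t(1),\dots,\pi_t(k)$, and suppose that these $k$ columns are regular. The entries of column $k+1$ remain independent, each uniform on the unused positions of its row. Their means are
$$\mu_t=-\frac1{M-k}\sum_{i\le k}y_{\pi_t(i),t}.$$
Therefore $\sum\mu_t=O(x/M)$, $\sum\mu_t^2=O(M^{-2})$ and $\max|\mu_t|=O(b/M)$.

The used entries have total square at most $2k$ and total absolute cube at most $4kb$. So conditioning changes the summed second moments by $O(1/M)$ and the summed third moments by $O(b/M)$. By the bounds on $\mu_t$, the same holds for central moments. Now (F1) shows that the conditional probability of $U_{k+1}\ge z$ is $(1+o(1))\lambda/(\theta M)$, uniformly.

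By Bernstein's inequality, column $k+1$ is irregular with conditional probability at most $2e^{-4x^2}+e^{-c/b^2}=o(1/M)$. Hence the $k$th factorial moment of the number of regular columns with $U_i\ge z$ tends to $(\lambda/\theta)^k$, which gives the Poisson limit. The case $k=0$ also shows that w.h.p. all columns are regular. ∎

**Lemma B.3 (The observed maximum).** *Under (1), $P(T\ge x_\lambda)\le1-e^{-\lambda}+o(1)$ uniformly over $P\in\mathcal P(K,1)$.*

*Proof.* Put $x=x_\lambda$. Apply Lemma B.1(a) to $D_{i,t}/(\sigma_i\sqrt N)$ with $b=K/\sqrt N$. W.h.p., $V_i\ge\sigma_i\sqrt N(1-3xb)$ for all $i$. Since $x^3b\to0$, the event $T\ge x$ then implies
$$\max_iS_i/(\sigma_i\sqrt N)\ge x-o(1/x).$$
By (F2), we may replace these standardized sums by jointly Gaussian $G_i$ of variance one, at a cost of $o(1)$.

Let $G_0$ be an independent standard Gaussian. The variables $X_i=\sqrt{1-1/M}\,G_i+G_0/\sqrt M$ satisfy the hypothesis of (F3). On $\{G_0\ge-x\}$, the event $\max G_i\ge x-o(1/x)$ implies $\max X_i>x-o(1/x)$. The latter has probability at most $1-\Phi(x-o(1/x))^M\to1-e^{-\lambda}$. ∎

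### B.3 Proof of Theorem 3.1

**Upper bound for $\tau<\infty$.** Take any sequence of laws in $\mathcal P(K,r)$, and rescale $D$ so that $\max\sigma_i=1$. Put
$$v=\sum_i\sigma_i^2\ge r,\qquad n=Nv/M,\qquad\Gamma=v^{-1}\sum_i\mathbb ED_i^3 .$$
If $X\le K$ has mean zero and variance one, expanding $\mathbb E(X-K)(X+1/K)^2\le0$ gives $\mathbb EX^3\le\gamma$. Applying this to $\pm D_i/\sigma_i$ gives $|\Gamma|\le\gamma$.

In each row, $\sum_iD_i^2\le K^2v$ and $\sum_i|D_i|^3\le K^3v$. By Chebyshev's inequality,
$$M^{-1}\sum_{i,t}D_{i,t}^2=n(1+o_P(1)),\qquad M^{-1}\sum_{i,t}D_{i,t}^3=n(\Gamma+o_P(1)). \tag{2}$$
The normalized array thus has $b\le(K+o_P(1))/\sqrt n$ and $\kappa=(\Gamma+o_P(1))/\sqrt n$. Since $\limsup\ell^3/n\le\tau$, we have $b\ell\to0$ in probability. Passing to a subsequence, we may assume
$$\frac{(2\ell)^{3/2}\Gamma}{3\sqrt n}\to\log\theta,\qquad|\log\theta|\le c_K\sqrt\tau .$$

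Lemma B.2 gives $\Pr^\pi(T^\pi\ge x_\lambda)\to1-e^{-\lambda/\theta}$ in probability. Consequently, for $0<\lambda_-<-\theta\log(1-\alpha)<\lambda_+$,
$$P(T\ge x_{\lambda_-})-o(1)\le P(p\le\alpha)\le P(T\ge x_{\lambda_+})+o(1). \tag{3}$$
By Lemma B.3, $\limsup P(p\le\alpha)\le1-(1-\alpha)^\theta$, as required.

**Lower bound for $0<\tau<\infty$.** Here $r=o(M)$, so we can use the skewed pool. It has $v\sim r$ and $\Gamma\to\gamma$, so $\theta=\exp(c_K\sqrt\tau)$.

The larger statistic in pair $j$ is $|\sum_t\xi_{j,t}|/\sqrt N$. By (F1), it reaches $x_\lambda$ with probability $(2+o(1))\lambda/M$. There are $(1+o(1))M/2$ independent pairs, so $P(T\ge x_\lambda)\ge1-e^{-\lambda}-o(1)$. Now use (3).

**Lower bound for $\tau=0$.** Let each row be a uniform binary vector with $\lfloor M/2\rfloor$ ones. For large $M$ this law is in $\mathcal P(K,M)\cap\mathcal B(K)$, and $\theta=1$. By exchangeability,
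$$P(T\ge x_\lambda)=\mathbb E\Pr\nolimits^\pi(T^\pi\ge x_\lambda)\to1-e^{-\lambda}.$$
So (3) gives $P(p\le\alpha)\to\alpha$.

**The case $\tau=\infty$.** Fix $\tau'\in(0,\infty)$ and put $r'=\lceil M\ell^3/(\tau'N)\rceil$. Eventually $r\le r'\le M$, and $M\ell^3/(r'N)\to\tau'$. Since $\mathcal P(K,r')\subseteq\mathcal P(K,r)$, the lower bound for $\tau'$ applies. Let $\tau'\to\infty$. ∎

### B.4 Proof of Theorem 3.2

Let $A$ be a large constant depending only on $K$. Use the skewed pool with $r=\lceil AM\ell/N\rceil=o(M)$. Put
$$n=rN/M,\qquad\Lambda=\sqrt{\ell^3/n},\qquad\beta=\gamma/20 .$$
Since $A\ell\le n\le A\ell+N/M$,
$$(2A)^{-1/2}\min\{\ell,\sqrt{M\ell^3/N}\}\le\Lambda\le\ell/\sqrt A .$$
In particular $\Lambda\to\infty$. Define $x$ by $M\bar\Phi(x)=e^{\beta\Lambda}$, and let $k=\lfloor e^{\beta\Lambda}/2\rfloor$. For large $A$ we have $\beta\Lambda\le\ell/4$, so $k\le M^{1/4}$ and eventually $\ell\le x^2\le2\ell$. We show that MPS removes at least $k$ candidates.

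Call a pool *admissible* if it arises by deleting fewer than $k$ paired candidates. Its deviations are $D_{i,t}+e_t$, where $|e_t|\le2ks/M$. The following three properties hold w.h.p.

**(i) Every admissible pool has a small permutation tail at $x$.** Uniformly over these pools, row $t$ has sum of squares $rZ_t^2+o(r)$ and sum of cubes $rZ_t^3+o(r)$. By the law of large numbers, all their normalized arrays simultaneously have $b\le2K/\sqrt n$ and $\kappa\ge3\gamma/(4\sqrt n)$. Hence
$$\kappa x^3/3\ge5\beta\Lambda,\qquad x^4b^2\le16K^2\Lambda/\sqrt A,\qquad xb\le3K/\sqrt A .$$
For large $A$, Lemma B.1 and a union bound give
$$\Pr\nolimits^\pi(T^\pi\ge x)\le e^{-3\beta\Lambda}+2Me^{-3x^2}\le3e^{-3\beta\Lambda}.$$

**(ii) Unpaired candidates stay below $x$ in every admissible pool.** For such a candidate, $N\max_t|e_t|\le1/M\le|w_i|$. Its statistic is therefore at most
$$\frac{|\sum_tZ_t|+1}{(\sum_tZ_t^2)^{1/2}-1}=O_P(1).$$

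**(iii) At least $k$ paired candidates initially have $W_i\ge x(1+2k/M)$.** Their number is binomial, and by (F1) its mean is $(1+o(1))e^{\beta\Lambda}\to\infty$. Call these candidates *marked*.

We now argue by induction. Suppose that fewer than $k$ candidates have been removed, all paired and each with a positive statistic at its removal. Each had a mean distance below the current pool average. Its removal therefore raised that average and increased every remaining $S_i$.

A marked candidate remains, and its $V_i$ has grown by a factor of at most $1+2k/M$. So the current maximum is at least $x$. By (i) the test rejects, and by (ii) it removes a paired candidate. This completes the induction.

**Adding a source.** Add an independent candidate $0$ with $L_0$ uniform on $\{0,1/8\}$. Its gap is $7/16$. Its deviations lie in $\frac M{M+1}[\frac38,\frac12]$, so $W_0\ge\frac34\sqrt N$. Every other deviation is at most $\frac1{4M}-\frac3{8(M+1)}<0$.

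By Cauchy–Schwarz, a permuted column that receives $J$ entries of candidate $0$ has statistic at most $\sqrt J$. Reaching $W_0$ requires $J\ge N/2$, so
$$p\le(M+1)\,2^N(M+1)^{-N/2}\to0 .$$
MPS removes the source first and then runs on the pool analyzed above. ∎

### B.5 Proof of Theorem 3.3

Put $\nu=1-K^{-2}$ and $u=\log(M/N)$, so that $\nu u_*^2=2\ell$.

#### Failure when $u\ge(1+\varepsilon)u_*$

In the consensus pool, a permuted column receives a Binomial$(N,q)$ number of minority entries. For an integer $j<N$, some column receives at least $j$ of them with probability at most $M(Nq)^j$. Otherwise, split each column into its minority entries and its entries $-q\eta_t$. Bounding the two self-normalized sums separately gives
$$\max_i|W_i^\pi|\le\sqrt j+\frac{|\sum_t\eta_t|+j}{\sqrt{N-j}}. \tag{4}$$

Choose $\rho$ so close to $K^{-2}$ that $(1+\varepsilon)(1-\rho)>\nu$. Set
$$a=(1+\varepsilon)u_*/2,\qquad m=\lfloor e^a/k\rfloor,\qquad j=\lceil\nu u_*\rceil .$$
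Then $Nq\le e^{-a}$ and $M(Nq)^j\le M^{-\varepsilon}$. The right side of (4) is $\sqrt{\nu u_*}+O_P(1)$.

Select one member of each group. For these candidates,
$$S_i=\sum_t\eta_t(I_{i,t}-\rho)+(\rho-q)\sum_t\eta_t . \tag{5}$$
Given $(\eta_t)$, the first sums are independent and have variance $N\rho(1-\rho)$. Fix $\delta\in(0,1)$. By (F1), each exceeds $\sqrt{2(1-\delta)N\rho(1-\rho)\log m}$ with probability $m^{-1+\delta+o(1)}$. So w.h.p. one of them does.

The second term of (5) is $O_P(\sqrt N)$, and Hoeffding's inequality gives $V_i^2=N(\rho+o_P(1))$ uniformly. Since $\delta$ is arbitrary,
$$T\ge(1-o_P(1))\sqrt{(1+\varepsilon)(1-\rho)u_*}.$$
This exceeds the right side of (4) w.h.p., and then $p\le M^{-\varepsilon}$.

#### Validity when $u\le(1-\varepsilon)u_*$

The exchangeable law in B.3 shows that the limiting size is at least $\alpha$. For the upper bound, take any sequence of laws in $\mathcal B(K)$. By passing to subsequences, we may treat the cases below separately.

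Call $i$ *active* if $P(|D_i|\ge1/2)>0$, and let $m\ge1$ be the number of active candidates. Each has $\sigma_i\ge1/(2K)$, and all $\sigma_i\le1$. If $m>\sqrt M$, the law is in $\mathcal P(K,\lfloor\sqrt M/(4K^2)\rfloor)$, and Theorem 3.1 applies with $\tau=0$.

Suppose now that $m\le\sqrt M$. We show that $p\to1$ in probability. Inactive candidates always agree with the strict majority. Hence
$$D_{i,t}=\eta_t(I_{i,t}-q_t),\qquad q_t\le m/M,$$
where $I_{i,t}$ indicates the minority, $q_t$ is its fraction of the pool, and $\eta_t=\pm1$. (Take $\eta_t=1$ if the minority is empty.) Fix $\nu'\in(\nu,1)$ with $\nu'(1-\varepsilon)^2<\nu$, and put
$$y=(2\log m+\ell^{1/4})^{1/2},\qquad x=\sqrt{\nu'}\,y,\qquad n=Nm/M .$$

**Step 1: $T<x$ w.h.p.** For active $i$, both $\sigma_i^2$ and $\beta_i=\mathbb E[\eta D_i]$ equal $\mathbb EI_i+O(M^{-1/2})$. Also $K\sigma_i\ge1-M^{-1/2}$, because $i$ is in the minority with positive probability. Thus the bounded, centered residual $R_i=D_i-\beta_i(\eta-\mathbb E\eta)$ satisfies
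$$\operatorname{Var}R_i\le\sigma_i^2-\beta_i^2\le(\nu+o(1))\sigma_i^2 .$$
Fix $\nu''\in(\nu,\nu')$. By Bernstein's inequality, some active $i$ has $\sum_tR_{i,t}\ge y\sigma_i\sqrt{\nu''N}$ with probability at most $me^{-y^2/2}\to0$.

Further, $|\beta_i|\le\sigma_i$ and $\sum_t(\eta_t-\mathbb E\eta)=O_P(\sqrt N)$. Hoeffding's inequality gives $V_i^2=N\sigma_i^2(1+o_P(1))$ uniformly. The inactive candidates share a single statistic, which is $O_P(1)$. Since $y\to\infty$, Step 1 follows.

It remains to show that $\Pr^\pi(T^\pi\ge x)\to1$ in probability.

**Step 2: the case $n\ge\ell^{3/4}$.** By (2), the normalized array has $b=O(n^{-1/2})$ w.h.p. Also $x^2\le2\log n+2u+\ell^{1/4}$, so $x^2=o(n)$ and $xb\to0$. Lemma B.1(b) and $m\le\sqrt M$ give
$$\Pr\nolimits^\pi(U_1\ge x)=e^{-(1+o(1))x^2/2}\ge M^{-1/2-o(1)}.$$
Now (F4) and Lemma B.1(a) prove the claim.

**Step 3: the case $n<\ell^{3/4}$.** Let $\phi(d)=d-d^2/2$, and redefine $U_i=\sum_t\phi(D_{\pi_t(i),t})$. If $U_i\ge x^2/2$, then
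$$S_i^\pi\ge\big((V_i^\pi)^2+x^2\big)/2\ge xV_i^\pi,$$
so $W_i^\pi\ge x$.

A column with only majority entries has $U_i=\sum_t\phi(-\eta_tq_t)=o_P(1)$. Indeed, $\mathbb E[\eta q]=0$ because inactive deviations are centered, and $N(m/M)^2=nm/M\to0$. Receiving a minority entry in a row with $\eta_t=1$ adds $\phi(1-q_t)-\phi(-q_t)\ge1/2$. So it suffices to receive exactly $j=\lceil x^2\rceil+1$ minority entries, all in such rows. Since $\log m=\log n+u$, we have $j=O(\sqrt\ell)$.

Put $n_+=\sum_{t:\eta_t=1}q_t$. We have $\mathbb E[\eta q]=0$ and $\mathbb Eq\ge(K^{-2}-o(1))m/M$. Thus $\mathbb En_+\ge(K^{-2}-o(1))n/2$, while $\operatorname{Var}n_+\le n^2/N$. So $n_+\ge n/(3K^2)$ w.h.p. Using $\prod_t(1-q_t)\ge e^{-2n}$ and $jm/M=o(n)$, we obtain
$$\Pr\nolimits^\pi(U_1\ge x^2/2)\ge e^{-2n}\frac{(n_+-jm/M)^j}{j!}\ge e^{-2n}\Big(\frac n{4K^2j}\Big)^j=e^{-j\log(1/n)-o(\ell)}.$$
If $n\ge1$, this is at least $M^{-o(1)}$. If $n<1$, then $0<\log(1/n)=u-\log m\le u$, and
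$$j\log(1/n)\le2\nu'(\log m)(u-\log m)+o(\ell)\le\frac{\nu'u^2}2+o(\ell)\le\frac{\nu'}{\nu}(1-\varepsilon)^2\ell+o(\ell).$$
In both cases $M\Pr^\pi(U_1\ge x^2/2)\to\infty$, and (F4) completes the proof. ∎

### B.6 Proof of Theorem 3.4

Use the consensus pool with a fixed number $m$ of groups, and take $j=\lceil2/\varepsilon\rceil$. Then $M(Nq)^j\to0$.

Fix $\delta>0$. There is a constant $A$, independent of $m$, that bounds the right side of (4) with probability at least $1-\delta-o(1)$. By the first property of $t$-like scores, there is $C$ such that $|W(d)|\le A$ implies $\psi_N(d)\le C$ for large $N$. On that event, the permuted maximum score exceeds $C$ with permutation probability $o(1)$.

By (5) and the central limit theorem, the statistics of the $m$ selected candidates converge jointly to $(\sqrt{1-\rho}\,G_i+\sqrt\rho\,G_0)_{i\le m}$, where $G_0,\dots,G_m$ are independent standard Gaussians. Their columns have $\|d\|_\infty/\|d\|_2=O_P(N^{-1/2})$, so their scores have the same limit. For large $m$, the observed maximum score exceeds $C$ with limiting probability at least $1-\delta$.

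The test therefore rejects with probability at least $1-2\delta-o(1)$. Since $\delta$ is arbitrary, the worst-case size tends to one. ∎

### B.7 Monte Carlo $p$-values

All four theorems remain true when each $p$-value is estimated from $R\to\infty$ fresh random permutations, as in Qiu et al. For Theorems 3.1, 3.3 and 3.4, the estimation error is $O_P(R^{-1/2})$ uniformly, and the limits are continuous in $\alpha$. For Theorem 3.2, Markov's inequality bounds the added probability of an early stop by $3ke^{-3\beta\Lambda}/\alpha+o(1)\to0$.
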